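# UCBet: Finite-Time Burnetas–Katehakis Regret in Constant Time per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how little computation a stochastic bandit algorithm needs in order to be optimal. The UCBoost($\epsilon$) algorithm of Liu, Wang, Buccapatnam and Shroff spends $O(\log(1/\epsilon))$ operations on each of $K$ arms in every round, and comes within $\epsilon$ of the Bernoulli divergence. We propose UCBet, a deterministic anytime algorithm with a closed-form index. It stores $O(1)$ numbers per arm and takes $O(1)$ operations per round in the worst case, for all arms together. For arbitrary rewards in $[0,1]$, it plays a suboptimal arm $a$ at most $(\log T+O(\log\log T))/d_a$ times in expectation, plus a burn-in that does not depend on $T$. Here $d_a$ is the optimal Burnetas–Katehakis divergence. The bound holds at every horizon $T\ge3$ with absolute constants, and the burn-in is $\sigma_a^2/\Delta_a^2+1/\Delta_a$ times a single logarithm. A tuning parameter makes the $\log\log T$ term as negative as desired, at a price that we show to be nearly necessary.

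## 1 Introduction

**Table 1.** Guarantees for rewards in $[0,1]$. One has $d_a\ge d_{kl}(\mu_a,\mu^*)$, with equality only for Bernoulli arms.

| | kl-UCB | UCBoost($\epsilon$) | IMED, KL-UCB-switch | UCBet |
|---|---|---|---|---|
| Plays of $a$, divided by $\log T$ | $\frac1{d_{kl}(\mu_a,\mu^*)}$ | $\frac1{d_{kl}(\mu_a,\mu^*)-\epsilon}$ | $\frac1{d_a}$ | $\frac1{d_a}$ |
| Time per round | $K$ root searches | $O(K\log(1/\epsilon))$ | convex programs over past rewards | $O(1)$ |
| Numbers stored | $O(K)$ | $O(K)$ | $O(T)$ | $O(K)$ |

In the multi-armed bandit problem, a player repeatedly picks one of $K$ arms and receives a reward from that arm's unknown distribution. Lai and Robbins [1985] and Burnetas and Katehakis [1996] determined how often a consistent policy must play a suboptimal arm $a$. The answer is about $\log T/d_a$ times in $T$ rounds, where $d_a$ is the smallest Kullback–Leibler divergence from the arm's distribution to one that would make it best.

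Cheap algorithms such as UCB1 [Auer et al., 2002] and UCB-V [Audibert et al., 2009] miss this constant. The kl-UCB algorithm [Garivier and Cappé, 2011] attains it for Bernoulli rewards by solving an equation for each index. Empirical KL-UCB [Cappé et al., 2013], IMED [Honda and Takemura, 2015] and KL-UCB-switch [Garivier et al., 2022] attain it for all rewards in $[0,1]$, but they keep the past rewards and optimize over them.

Liu et al. [2018] proposed taking the minimum of several closed-form confidence bounds. Their main result (their Theorem 3) is that UCBoost($\epsilon$) has regret at most $(1+o(1))\sum_a\Delta_a\log T/(d_{kl}(\mu_a,\mu^*)-\epsilon)$ and costs $O(\log(1/\epsilon))$ per arm per round. We show that no trade-off between the regret constant and the order of the running time is needed. Our contributions are as follows (see Table 1).

- We give a closed-form confidence bound built from two running sums. Combined with an empirical Bernstein bound, it attains the constant $1/d_a$ in finite time (Theorem 1). The remainder has order $\log\log T$, and the burn-in is the UCB-V bound at horizon $K/(\Delta_a(1-\mu^*))$. We know of no earlier result for this model, at any computational cost, that has the exact leading constant and a burn-in this small.
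- We keep this guarantee with $O(1)$ operations in every round, independently of $K$ and $T$ (Theorem 2, the main result).
- We determine, up to an absolute additive constant, how low the coefficient of $\log\log T$ can be for a given power of $1/\Delta_a$ in the burn-in (Theorem 2 and Proposition 1). A variant also has regret $O(\sqrt{KT})$ for $T\ge K\log^2K$ (Theorem 3).

**Related Work.** The closest work is that of Baudry et al. [2023]. Their FMED and FIMED linearize the empirical divergence in the mean, but still store the rewards and sometimes recompute the divergence. Their OMED and OIMED estimate it with an online portfolio algorithm, and the analysis assumes that the portfolio regret is controlled from below as well as from above. We borrow both linearization and portfolio selection. Our statistic is the logarithm of a supermartingale however the portfolio behaves, so an upper bound on portfolio regret suffices. Ramdas [2026] characterizes first-order optimality through e-processes, without aiming at constant cost. Panda and Agrawal [2026] list computationally efficient optimal algorithms as a direction for future work.

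Confidence bounds from betting are developed by Waudby-Smith and Ramdas [2024], whose predictable plug-in bounds have the same ratio form as our index. Orabona and Jun [2024] derive such bounds from universal portfolios, and Ryu and Bhatt [2024] give constant-time approximations. Jouanne et al. [2026] have already obtained logarithmic portfolio regret in constant time for a fixed number of assets. Their Algorithm Q could replace our Lemma 3, with a larger constant; we give a different two-asset rule with a short proof.

Reserving the refined statistic for rarely played arms is the idea of KL-UCB-switch. Geometric batches were used to save computation by Agrawal et al. [2021]. Negative $\log\log T$ terms are known for IMED and KL-UCB-switch.

## 2 Problem Formulation

There are $K\ge2$ arms. Arm $a$ gives independent rewards from an unknown distribution $\nu_a$ on $[0,1]$, with mean $\mu_a$ and variance $\sigma_a^2$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. If $N_a(T)$ counts the plays of $a$ in the first $T$ rounds, the expected regret is
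$$R(T)=\sum_a\Delta_a\,\mathbb E N_a(T).$$
When $\mu^*<1$ and $\Delta_a>0$, define
$$d_a=\inf\{\mathrm{KL}(\nu_a,\nu'):\ \nu'\text{ is a distribution on }[0,1]\text{ with mean}>\mu^*\},$$
$$H_a=\frac{\sigma_a^2}{\Delta_a^2}+\frac1{\Delta_a},\qquad \Gamma_a=\log\frac{K}{\Delta_a(1-\mu^*)},\qquad \beta=\log\frac1{1-\mu^*}.$$
Note that $1\le H_a\le2/\Delta_a^2$ and $\Gamma_a\ge\log2$.

We write $d_{kl}$ for the Bernoulli divergence and $\log_+=\max(\log,0)$. The letter $C$ denotes an absolute constant, and $C_c$ a constant depending only on the tuning parameter $c$. Both may change from line to line.

As in Liu et al. [2018], a closed-form expression costs $O(1)$. Precisely, we charge one unit for a memory access, a comparison, an arithmetic operation, a square root or a logarithm.

## 3 Preliminaries

We use the dual formula of Honda and Takemura [2010; 2015]:
$$d_a=\max_{u\in[0,1]}\mathbb E\log\Big(1-u+u\frac{1-X}{1-\mu^*}\Big),\qquad X\sim\nu_a.\tag{1}$$
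Let $u_a$ be a maximizer, and let $\xi$ be the logarithm in (1) at $u=u_a$. Thus $\mathbb E\xi=d_a$ and $\xi\le\beta$.

**Lemma 1.** *Let $\mu_a<\mu^*<1$. Then:*

1. *$d_a\ge d_{kl}(\mu_a,\mu^*)$, with equality if and only if $\nu_a$ is Bernoulli;*
2. *$\frac14\le d_aH_a\le\frac{3}{2(1-\mu^*)}$;*
3. *$\mathbb E\xi^2\le(2+\beta)d_a$.*

The proof is in Section B.1. We also use three published inequalities.

- *Ville's inequality.* A nonnegative supermartingale started at 1 ever reaches $e^x$ with probability at most $e^{-x}$.
- *The empirical Bernstein inequality* [Audibert et al., 2009, Theorem 1]. Take $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ and average $\bar X$, and let $V=\frac1n\sum_i(X_i-\bar X)^2$. With probability at least $1-3e^{-x}$, we have $|\bar X-\mu|\le\sqrt{2Vx/n}+3x/n$.
- *Kingman's inequality* [1962]. If a random walk starts at 0 and has i.i.d. steps of mean $-h<0$ and variance $v$, its supremum has expectation at most $v/(2h)$.

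## 4 Betting

Formula (1) is the best growth rate of a gambler who bets that the reward falls below $\mu^*$. Neither $\mu^*$ nor the best stake $u_a$ is known. We first build an index that is valid for any guesses of these two numbers, and then explain how to guess them.

### 4.1 The Betting Index

Each arm keeps two sums $S$ and $\Lambda$, initially zero. A *bet* is a pull for which a *target* $q\in[0,1)$ and a *stake* $w\in(0,1)$ are chosen in advance. After the reward $X$ is seen, we set
$$\lambda=\frac w{1-q},\qquad\Lambda\leftarrow\Lambda+\lambda,\qquad S\leftarrow S+\lambda q-\log\big(1+\lambda(q-X)\big).\tag{2}$$
The *betting index* with threshold $f>0$ is $(S+f)/\Lambda$, read as $+\infty$ when $\Lambda=0$.

**Lemma 2.** *Suppose that the bets, targets and stakes of an arm with mean $\mu$ are chosen from past observations. Then $S\ge0$ at all times, and for all $f>0$ and $y\ge0$,*
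$$\mathbb P\Big(\frac{S+f}{\Lambda}<\mu-y\text{ at some time}\Big)\le e^{-(1+y)f}.$$

The proof is in Section B.2.

### 4.2 Closed-Form Stakes

Let $Y=(1-X)/(1-q)$. Then $1+\lambda(q-X)=1-w+wY$, so choosing stakes is a portfolio problem with two assets. Each arm keeps two more numbers, initially $A=8$ and $P=0$. Before a bet it computes
$$\theta=\frac{2P}{A+\sqrt{A^2+32|P|}},\qquad s=\sqrt{4+\theta^2},\qquad w=\frac12+\frac\theta{2s}.\tag{3}$$
After the bet it updates
$$g=\frac{Y-1}{1-w+wY},\qquad\kappa=\frac{g^2}{4s^3},\qquad A\leftarrow A+\kappa,\qquad P\leftarrow P+g+\kappa\theta.\tag{4}$$

**Lemma 3.** *For all $Y_1,\dots,Y_n\ge0$ and $u\in[0,1]$, the stakes given by (3) and (4) satisfy*
$$\sum_{i=1}^n\log\frac{1-u+uY_i}{1-w_i+w_iY_i}\le\rho(n):=60\log(n+1).$$

The proof is in Section B.3.

### 4.3 The UCBet Algorithm

Fix $c\ge0$. Let $m=\lceil\log_2K\rceil$, and let epoch $r\ge0$ consist of $L_r=Km16^r$ pulls. For $r\ge1$, put
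$$x_r=4\log L_r,\qquad f_r=\max\Big\{\log L_r-c\log\log L_r,\ \tfrac12\log L_r\Big\}.$$
The sequence $f_r$ is increasing. Indeed, if $y\ge e$ and $y-c\log y\ge y/2$, then $y>c$, so $y-c\log y$ is increasing at $y$.

The pulls in the epochs are called *recorded*. Let $n_a$, $\bar X_a$ and $V_a$ be the number, average and empirical variance of the recorded rewards of arm $a$ so far. Its index in epoch $r\ge1$ is
$$U_a=\min\Big\{1,\ \ \bar X_a+\sqrt{\frac{2V_ax_r}{n_a}}+\frac{3x_r}{n_a},\ \ \frac{S_a+f_r}{\Lambda_a}\Big\}.\tag{5}$$

> **Algorithm 1: UCBet($c$)**
>
> *Opening.* For $a=1,\dots,K$, play arm $a$ until it gives a reward below 1. Discard these rewards.
>
> *Epoch 0.* Pull each arm $m$ times. Set $\ell_0=1$.
>
> *Epoch $r=1,2,\dots$* Set $q_r=\ell_{r-1}$ and $\ell_r=1$. Repeat the following until the epoch contains $L_r$ pulls.
>
> 1. Select the arm $a$ with the largest $U_a$, breaking ties by label. Set $\ell_r\leftarrow\min(\ell_r,U_a)$.
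> 2. If $n_a\le2^r(1-q_r)$, **bet**: pull $a$ once with target $q_r$, and apply (2)–(4).
> 3. Otherwise, **double**: pull $a$ another $n_a$ times, stopping early if the epoch ends. Leave $S_a,\Lambda_a,A_a,P_a$ unchanged.

From now on, the *level* $\ell_r\in[0,1]$ means its value at the end of epoch $r$. The opening serves only to handle the case $\mu^*=1$.

**Theorem 1.** *If $\mu^*<1$, then for every $T\ge3$ and every suboptimal arm $a$, UCBet($c$) satisfies*
$$\mathbb E N_a(T)\le\frac{\log T+(240-c)\log\log T}{d_a}+C_c\big(H_a\Gamma_a+\Delta_a^{-1-c}\big).\tag{6}$$
*If $\mu^*=1$, then $R(T)\le K$ for all $T$.*

*Proof (sketch).* The level $\ell_r$ is within about $4^{-r}$ of $\mu^*$. The condition in step 2 limits the growth of $\Lambda_a$ in epoch $r$ to $2^r$. Hence the evidence lost to wrong targets is summable over epochs, and the betting index rules arm $a$ out after about $f_r/d_a$ bets. The Bernstein bound keeps $n_a$ so small that, apart from rare failures, arm $a$ stops doubling after $O(\Gamma_a)$ epochs. Section A has the full proof. ∎

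## 5 The Constant-Time UCBet Algorithm

Each index costs $O(1)$, so it remains to find the largest one quickly. Within an epoch only the selected arm's index changes. We keep the indices in a binary heap, rebuild it at the start of each epoch, and repair it after each bet or doubling. This *heap work* is spread over rounds as follows, where $c_1$ is the absolute constant of Section B.4.

> **Algorithm 2: Constant-time UCBet($c$)**
>
> Run Algorithm 1. Each recorded pull in epoch $r$ gives its arm $8^{-r}$ units of *credit*. In each round after epoch 0:
>
> 1. Carry out up to $8c_1$ operations of pending heap work.
> 2. If none remains pending, make the next pull of Algorithm 1.
> 3. Otherwise, **replay**: play an arm with credit at least 1, subtract 1 from its credit, and discard the reward.

**Theorem 2.** *Algorithm 2 is well defined. It stores $O(K)$ numbers, and the number of operations in every round is at most an absolute constant. It satisfies both conclusions of Theorem 1, with all plays counted in $N_a(T)$ and $R(T)$.*

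The proof is in Section B.4. For $c=0$, the term $1/\Delta_a$ in (6) is absorbed by $H_a\Gamma_a$. Lemma 1 and the lower bound of Burnetas and Katehakis [1996] then give the following.

**Corollary 1.** *If $c=0$ and $\mu^*<1$, then for all $T\ge3$, Algorithm 2 satisfies*
$$R(T)\le\sum_{a:\Delta_a>0}\left[\frac{\Delta_a}{d_a}\big(\log T+240\log\log T\big)+C\Big(1+\frac{\sigma_a^2}{\Delta_a}\Big)\log\frac K{\Delta_a(1-\mu^*)}\right].$$
*In particular,*
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{d_a}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{d_{kl}(\mu_a,\mu^*)},$$
*and the inequality is strict unless every suboptimal arm is Bernoulli.*

**Remark 1.** Let $c=0$ and $\mu^*\le0.99$, say. By Lemma 1(2), the bound (6) becomes
$$\mathbb E N_a(T)\le\frac{\log T+C\log\big(K\log T/\Delta_a\big)}{d_a}.$$
The optimal constant therefore holds uniformly over all such instances with $K/\Delta_a=T^{o(1)}$, whatever the reward distributions and the other gaps.

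For $c>240$, the second-order term in (6) is negative. The next result shows that the larger burn-in is needed for this. Its proof, in Section B.5, follows the method of Garivier et al. [2019].

**Proposition 1.** *Suppose that a policy satisfies (6) on all instances with $\mu^*<1$, with some real number in place of $240-c$. Then for every such instance and every suboptimal arm, as $T\to\infty$,*
$$\mathbb E N_a(T)\ge\frac{\log T-\max(3,1+c)\log\log T}{d_a}-O(1).$$

So for every $c$, unlimited computation could lower the coefficient $240-c$ by at most 243.

Finally, we can add a bound in the style of MOSS [Audibert and Bubeck, 2010] to the minimum in (5):
$$\bar X_a+\sqrt{\frac2{n_a}\log_+\frac{L_r}{Kn_a}}.\tag{7}$$

**Theorem 3.** *With (7) added to (5), Algorithm 2 keeps its time and memory bounds, and satisfies (6) with an additional term $CK/\Delta_a^2$. Moreover, on every instance and for every $T$,*
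$$R(T)\le C\sqrt{KT}+CK\log K.$$

The proof is in Section B.6.

## 6 Conclusion

UCBet removes the $\epsilon$ from the guarantee of UCBoost($\epsilon$) and replaces the Bernoulli divergence by the optimal one. It does so at every horizon, while lowering the cost of a round from $O(K\log(1/\epsilon))$ to $O(1)$. The results are theoretical: the absolute constants are large, arithmetic is assumed exact, and we report no experiments. We leave open whether one constant-time algorithm can have both the burn-in of Corollary 1 and regret $O(\sqrt{KT})$.

## A Proof of Theorem 1

For a suboptimal arm, $\mathbb P(X<1)\ge1-\mu_a\ge\Delta_a$. The opening therefore plays it at most $1/\Delta_a$ times in expectation, and costs regret at most $K$ in total. If $\mu^*=1$, the opening never leaves the first optimal arm, which proves the second claim. From now on, assume $\mu^*<1$.

The type of a pull is fixed before its reward is seen. By optional skipping, the recorded rewards of an arm form an initial segment of an i.i.d. sequence, and so do the rewards of its bets. We complete a finite segment with independent draws. No independence between these two sequences is used.

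Let $\bar X_{a,n}$ and $V_{a,n}$ refer to the first $n$ terms of the recorded sequence of arm $a$. Epochs $0,\dots,r$ contain at most $2L_r$ pulls. For $r\ge1$, let $G_r$ be the event that, for all arms $a$ and all $n\le2L_r$,
$$|\bar X_{a,n}-\mu_a|\le\sqrt{\frac{2V_{a,n}x_r}n}+\frac{3x_r}n\qquad\text{and}\qquad V_{a,n}\le2\sigma_a^2+\frac{x_r}n.$$
We have $nV_{a,n}\le\sum_{i\le n}(X_i-\mu_a)^2$ and $\mathbb Ee^{(X-\mu_a)^2}\le1+(e-1)\sigma_a^2\le e^{2\sigma_a^2}$. By Markov's inequality, the second condition fails for a given pair $(a,n)$ with probability at most $e^{-x_r}$. With the empirical Bernstein inequality, a union bound gives
$$\mathbb P(G_r^c)\le8KL_re^{-x_r}\le8L_r^{-2}.$$
On $G_r$, the Bernstein term of (5), which we call $U_a^V$, satisfies throughout epoch $r$
$$\mu_a\le U_a^V\le\mu_a+4\sigma_a\sqrt{x_r/n_a}+10x_r/n_a.\tag{8}$$

**Lemma 4 (Levels).** *Let $r\ge1$. On $G_r$, we have $\ell_r\le\mu^*+C(r+1)4^{-r}$. For $y\ge0$,*
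$$\mathbb P(\ell_r<\mu^*-y)\le8L_r^{-2}+e^{-(1+y)f_r}.\tag{9}$$
*Consequently $W=\sum_{r\ge0}2^{r+1}|\ell_r-\mu^*|$ satisfies $\mathbb EW\le C$.*

*Proof.* Some arm receives at least $m16^r$ pulls in epoch $r$. A selection at most doubles an arm's count, so this arm had $n_a\ge m16^r/2$ at its last selection in the epoch. Since $x_r\le Cm(r+1)$, the first claim follows from (8).

The selected index is always at least that of a fixed optimal arm. On $G_r$, this arm's index can fall below $\mu^*-y$ only through its betting term. Lemma 2 gives (9).

Finally, $e^{-f_r}\le L_r^{-1/2}\le4^{-r}$. Taking $y=0$ in (9), we obtain $\mathbb E|\ell_r-\mu^*|\le C(r+1)4^{-r}$, and we sum over $r$. ∎

Fix a suboptimal arm $a$. Let $B_a(j)$ be its number of bets in epochs $1,\dots,j$. Let $D_a$ be its total number of doubling pulls over all epochs.

**Lemma 5 (Bets).** *For $j\ge1$,*
$$\mathbb EB_a(j)\le\frac{f_j+240\log(1+f_j)}{d_a}+CH_a\Gamma_a.$$

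*Proof.* Write $d=d_a$, $u=u_a$ and $f=f_j$. Let $X_i$ be the reward of the $i$th bet on $a$, and put
$$\xi_i=\log\Big(1-u+u\frac{1-X_i}{1-\mu^*}\Big).$$
These are i.i.d. copies of $\xi$.

*Step 1: a pathwise inequality.* Suppose $B_a(j)\ge1$ and put $n=B_a(j)-1$. Let $r\le j$ be the epoch of bet $n+1$, and let $q_{(i)}$ be the target of bet $i$. Just before bet $n+1$, the betting index is at least $\ell_r$. Hence
$$f\ge\ell_r\Lambda-S=\sum_{i\le n}\log(1-w_i+w_iY_i)+\sum_{i\le n}\lambda_i(\ell_r-q_{(i)}).\tag{10}$$

In epoch $k$, bets on $a$ occur at distinct positive values of $n_a$, so there are at most $2^k(1-q_k)$ of them. Their $\lambda_i$ therefore sum to at most $2^k$. The last sum in (10) is thus at least
$$-2^{r+1}|\ell_r-\mu^*|-\sum_{k\ge1}2^k|q_k-\mu^*|\ge-2W.$$

For the first sum, the definition of $Y_i$ gives
$$\log(1-u+uY_i)\ge\xi_i-\log_+\frac{1-q_{(i)}}{1-\mu^*}.$$
If $q<\mu^*$, put $z=1-\mu^*$ and $y=\mu^*-q$. Then
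$$(1-q)\log\frac{1-q}{1-\mu^*}=(z+y)\log(1+y/z)\le(1+\beta)y.$$
So the $\log_+$ terms from epoch $k$ sum to at most $2^k(1+\beta)|q_k-\mu^*|$. Applying Lemma 3 in (10), we get
$$\sum_{i\le n}\xi_i\le f+\rho(n)+(3+\beta)W.\tag{11}$$

*Step 2: solving for $n$.* Since $n$ is not a stopping time, we compare it with one. Define
$$\tau=\min\Big\{k:\sum_{i\le k}\xi_i\ge f\Big\},\qquad Q=\sup_{k\ge0}\sum_{i=\tau+1}^{\tau+k}\Big(\frac d2-\xi_i\Big).$$
As $\xi_i\le\beta$, Wald's identity applied to $\min(\tau,k)$, with $k\to\infty$, gives $\mathbb E\tau\le(f+\beta)/d$. The variables after $\tau$ are again i.i.d., so Kingman's inequality and Lemma 1(3) give $\mathbb EQ\le2+\beta$.

If $n>\tau$, the left side of (11) is at least $f+(n-\tau)d/2-Q$. Also $\rho(n)\le\rho(\tau)+\rho(n-\tau)$. With $\alpha=\min(1,d/240)$, the inequality $1+k\le(1+\alpha k)/\alpha$ shows that
$$\rho(k)\le kd/4+60\log_+(240/d).$$
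Therefore, in all cases,
$$B_a(j)\le1+\tau+\frac4d\Big[\rho(\tau)+Q+(3+\beta)W+60\log_+\frac{240}d\Big].$$
By Jensen's inequality,
$$\mathbb E\rho(\tau)\le60\big[\log(1+f)+\log(1+\beta)+\log(1+1/d)\big].$$
We conclude using $\mathbb EW\le C$, $\beta\le\Gamma_a$ and $1/d\le4H_a\le8/\Delta_a^2$. ∎

**Lemma 6 (Doublings).** *We have*
$$\mathbb ED_a\le CH_a\Gamma_a+\sum_{r\ge1}L_r\,\mathbb P(\ell_r<\mu^*-\Delta_a/2)\le CH_a\Gamma_a+C_c\Delta_a^{-1-c}.$$

*Proof.* Let $G_0$ be the sure event. Call epoch $r\ge1$ *regular* if $G_{r-1}$ and $G_r$ hold and $\ell_r\ge\mu^*-\Delta_a/2$.

When $a$ is selected in a regular epoch, $U_a^V\ge\mu_a+\Delta_a/2$. By (8), this forces $n_a<256H_ax_r$. If also $r\ge2$, Lemma 4 gives $q_r\le\mu^*+Cr4^{-r}$.

Since $H_a\le2/\Delta_a^2$ and $x_r\le C(r+1)\log K$, there is an integer $1\le r_0\le C\Gamma_a$ such that for all $r>r_0$,
$$Cr4^{-r}\le\frac{1-\mu^*}2\qquad\text{and}\qquad256H_ax_r\le2^r\,\frac{1-\mu^*}2.$$
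In a regular epoch $r>r_0$, every selection of $a$ is therefore a bet. In regular epochs $r\le r_0$, each doubling pull raises $n_a$ to a new value that is at most $512H_ax_{r_0}$. As $x_{r_0}=4\log(Km)+4r_0\log16\le C\Gamma_a$, the regular epochs contribute at most $CH_a\Gamma_a$ doubling pulls.

An irregular epoch contributes at most $L_r$ pulls, and $\sum_rL_r\big(\mathbb P(G_{r-1}^c)+\mathbb P(G_r^c)\big)\le C$. This proves the first inequality.

For the second, use (9) and both terms in the definition of $f_r$:
$$\sum_rL_re^{-(1+\Delta_a/2)f_r}\le\sum_r(\log L_r)^cL_r^{-\Delta_a/4}\le C_c\Delta_a^{-c}\sum_r16^{-r\Delta_a/8}\le C_c\Delta_a^{-1-c}.$$
The middle step uses $\sup_{y>0}y^ce^{-y\Delta_a/8}\le C_c\Delta_a^{-c}$. ∎

*Proof of (6).* Let $j$ be the least $r\ge0$ with $L_r\ge T$. No pull of a later epoch occurs in the first $T$ rounds. With $B_a(0)=0$, this gives
$$\mathbb EN_a(T)\le1/\Delta_a+m+\mathbb EB_a(j)+\mathbb ED_a,\tag{12}$$
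and $1/\Delta_a+m\le CH_a\Gamma_a$.

If $j\ge1$, then $T\le L_j<16T$. Hence
$$f_j\le\log T-c\log\log T+C_c,\qquad\log(1+f_j)\le\log\log T+C.$$
Lemmas 5 and 6 and the bound $1/d_a\le4H_a$ now give (6).

If $j=0$, there are no bets. The first term of (6) is at least $-C_c/d_a\ge-4C_cH_a$, so (6) holds after enlarging its constant. ∎

## B Proofs

### B.1 Proof of Lemma 1

Let $b=1/(1-\mu^*)$. Formula (1) can be written as $d_a=\max_{0\le\lambda\le b}\mathbb E\log(1+z)$, where $z=\lambda(\mu^*-X)$.

(1) Take $\lambda=b\Delta_a/\mu^*$. Then $\log(1+z)$ is strictly concave in $X$. It equals $\log(\mu_a/\mu^*)$ at $X=1$ and $\log((1-\mu_a)/(1-\mu^*))$ at $X=0$. Its expectation is therefore at least $d_{kl}(\mu_a,\mu^*)$, strictly so unless $X\in\{0,1\}$ almost surely. For Bernoulli $\nu_a$, the reverse inequality follows by taking Bernoulli $\nu'$ in the definition of $d_a$.

(2) Take $\lambda=\Delta_a/(2(\sigma_a^2+\Delta_a))\le1/2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
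$$d_a\ge\lambda\Delta_a-\lambda^2(\sigma_a^2+\Delta_a^2)\ge\frac{\lambda\Delta_a}2=\frac1{4H_a}.$$
For every $\lambda\le b$ we have $1+z\le b$, which implies $\log(1+z)\le z-z^2/(2b)$. Thus
$$d_a\le\max_{0\le\lambda\le b}\Big(\lambda\Delta_a-\frac{\lambda^2\sigma_a^2}{2b}\Big).$$
This gives $d_a/\Delta_a\le b$ and $d_a\sigma_a^2/\Delta_a^2\le b/2$.

(3) For $0<t\le1/2$, comparing $u_a$ with $(1-t)u_a$ in (1) gives $\mathbb E\big[t^{-1}\log(1-t+te^{-\xi})\big]\le0$. The integrand is at least $-2$. Letting $t\to0$, Fatou's lemma gives $\mathbb Ee^{-\xi}\le1$.

Next, $e^{-y}-1+y\ge y^2/2$ for $y\le0$. For $y\ge0$ we have $e^{-y}-1+y\ge y^2/(2+y)$, because $(2+y)e^{-y}+y-2$ vanishes at 0 and is nondecreasing. Since $\xi\le\beta$,
$$\mathbb E\xi^2\le(2+\beta)\,\mathbb E[e^{-\xi}-1+\xi]\le(2+\beta)d_a.\qquad∎$$

### B.2 Proof of Lemma 2

By $\log(1+z)\le z$, each increment of $S$ is at least $\lambda X\ge0$.

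A bet multiplies $\exp(\mu\Lambda-S)$ by the positive factor $e^{-\lambda(q-\mu)}(1+\lambda(q-X))$. The conditional mean of this factor is $e^{-\lambda(q-\mu)}(1+\lambda(q-\mu))\le1$. So $\exp(\mu\Lambda-S)$ is a supermartingale started at 1.

If $(\mu-y)\Lambda>S+f$, then $\Lambda>f$, and hence $\mu\Lambda-S>f+y\Lambda\ge(1+y)f$. Ville's inequality finishes the proof. ∎

### B.3 Proof of Lemma 3

The rule is follow-the-regularized-leader on surrogate gains. Assume $n\ge1$, and define
$$\psi(u)=1-2\sqrt{u(1-u)},\qquad\varphi(u)=\Big|\log\frac u{1-u}\Big|-2|2u-1|.$$
For $w\in(0,1)$, put $\theta=\psi'(w)=(2w-1)/\sqrt{w(1-w)}$ and $s=\sqrt{4+\theta^2}$. Direct computation gives
$$s=\frac1{\sqrt{w(1-w)}},\qquad w=\frac12+\frac\theta{2s},\qquad\frac{dw}{d\theta}=\frac2{s^3},\qquad\varphi'(w)=\theta|\theta|.$$
Thus $\psi$ and $\varphi$ are convex, with minimum 0 at $1/2$. The Bregman divergence of $\psi$ is
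$$D(u,w)=s\Big(\sqrt{u(1-w)}-\sqrt{w(1-u)}\Big)^2=\frac{s^3(u-w)^2}{J^2},\qquad J=\sqrt{\frac uw}+\sqrt{\frac{1-u}{1-w}}.$$

*Step 1: the surrogate.* Let $z=g(u-w)$, so that $1+z=(1-u+uY)/(1-w+wY)$. Both $1$ and $1+z$ are at most $\max\{u/w,(1-u)/(1-w)\}\le J^2$. Hence
$$\log(1+z)\le2(\sqrt{1+z}-1)=z-\frac{z^2}{(1+\sqrt{1+z})^2}\le z-\frac{z^2}{4J^2}=g(u-w)-\kappa D(u,w).\tag{13}$$
Let $F_0=-8\psi-8\varphi$ and $F_i(u)=F_{i-1}(u)+g_i(u-w_i)-\kappa_iD(u,w_i)$. Let $A_i,P_i$ be the state after $i$ updates. The function $F_i$ is concave, and with $\theta=\psi'(u)$,
$$F_i'(u)=P_i-A_i\theta-8\theta|\theta|.$$
Formula (3) is the root of this derivative, so $w_{i+1}$ maximizes $F_i$. It follows that
$$\max F_i-\max F_{i-1}\le F_i(w_{i+1})-F_{i-1}(w_{i+1})\le g_i(w_{i+1}-w_i).$$

*Step 2: stability.* Let $\delta=\theta_{i+1}-\theta_i$. Subtracting consecutive root equations gives
$$A_i\delta+8\big(\theta_{i+1}|\theta_{i+1}|-\theta_i|\theta_i|\big)=g_i.$$
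The bracket has the sign of $\delta$ and absolute value at least $|\delta||\theta_i|/2$. So $\delta$ has the sign of $g_i$, and $|\delta|\le|g_i|/(A_i+4|\theta_i|)$.

We have $-1/(1-w_i)\le g_i\le1/w_i$, so $|g_i|\le s_i^2$. Also $A_i+4|\theta_i|\ge4(2+|\theta_i|)\ge4s_i$. Therefore
$$|\delta|\le\min\{s_i/4,\ |g_i|/A_i\}.$$
Since $s$ is 1-Lipschitz in $\theta$, it is at least $3s_i/4$ between $\theta_i$ and $\theta_{i+1}$. Thus
$$g_i(w_{i+1}-w_i)\le2\Big(\frac43\Big)^3\frac{g_i^2}{s_i^3A_i}\le19\frac{\kappa_i}{A_i}\le19\log\frac{A_i}{A_{i-1}}.$$
As $\max F_0=0$, summing gives $\max F_n\le19\log(A_n/8)$.

*Step 3: the size of $A_n$.* If $g_i\theta_i\ge0$, the bounds on $g_i$ give $|g_i|\le2$, so $|\delta|\le1/4$. Otherwise,
$$|\theta_{i+1}|\le\max(|\theta_i|,\,s_i/4-|\theta_i|)\le\max(|\theta_i|,1/2).$$
Starting from $\theta_1=0$, we get $|\theta_i|\le(i-1)/2$ and $s_i\le2i$. Hence $\kappa_i\le s_i/4\le i/2$ and $A_n\le8(n+1)^2$. Thus $\max F_n\le38\log(n+1)$.

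*Step 4: the comparator.* For $u\in[\frac1{n+1},\frac n{n+1}]$, inequality (13) bounds the sum in the lemma by
$$F_n(u)+8\psi(u)+8\varphi(u)\le38\log(n+1)+8+8\log n.$$
Projecting any other $u$ onto this interval multiplies each of $u$ and $1-u$ by at least $n/(n+1)$. This costs at most $n\log(1+1/n)\le1$. The total is at most $46\log(n+1)+9\le60\log(n+1)$. ∎

### B.4 Proof of Theorem 2

*Heap work.* Epoch $r$ contains at most $K2^r$ bets. An arm with count $n_a$ at the end of epoch $r$ has completed at most $\log_2(n_a/m)$ doublings. By concavity, these numbers sum to at most
$$K\log_2\frac{2L_r}{Km}=K(4r+1).$$
At most one doubling per epoch is incomplete.

A heap repair takes $O(m)$ operations. Recomputing the indices and rebuilding the heap takes $O(K)$, which we assign to the epoch that is starting. So on every reward sequence, the heap work of epochs $1,\dots,r$ is at most $c_1Km2^r$, for an absolute integer $c_1$. Each replay round carries out $8c_1$ of these operations. There are therefore at most $Km2^r/8$ replays up to the end of epoch $r$.

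*Credit is available.* Each arm earns $m$ units in epoch 0. Epoch 1 has at most $Km/4$ replays, so at any time in it some arm has been replayed at most $m-1$ times. During epoch $r\ge2$, the earlier epochs have earned $Km(2^r-1)$ units. The total balance is then at least $Km(2^r-1-2^r/8)>K$. In both cases, some arm has credit at least 1.

*Time and memory.* Keep the arms with credit at least 1 on a stack. Push an arm when its credit reaches 1, always replay the top arm, and pop it when its credit falls below 1.

Each arm needs its count, the sums of its rewards and of their squares, $S$, $\Lambda$, $A$, $P$, its credit, its index, and one cell each in the heap and the stack. These are initialized at the arm's first play. Apart from heap work, a round only evaluates a fixed number of closed-form expressions.

*Regret.* The recorded pulls are those of Algorithm 1, possibly delayed. So the right side of (12) still bounds the expected number of opening and recorded plays of $a$. The replays of $a$ are at most all the credit it ever earns, which is at most
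$$m+D_a+\sum_{r\ge1}8^{-r}B_a(r).$$
By Lemma 5, together with $f_r\le\log L_r$ and $1/d_a\le4H_a$, we have $\mathbb EB_a(r)\le C(r+1)H_a\Gamma_a$. By Lemma 6, the expected number of replays of $a$ is then at most $CH_a\Gamma_a+C_c\Delta_a^{-1-c}$, which is absorbed in (6). The case $\mu^*=1$ is unchanged. ∎

### B.5 Proof of Proposition 1

In this proof, implied constants may depend on the instance and the policy. Let $T$ be large, $\delta=1/\log T$ and $p=\max(3,1+c)$.

Choose $\tilde\nu$ with mean above $\mu^*$ and $\mathrm{KL}(\nu_a,\tilde\nu)\le d_a+\delta$. Mixing $\tilde\nu$ with $\nu_a$ does not increase this divergence, so we may take its mean to be exactly $\mu^*$. Let $\nu'$ draw from $\tilde\nu$ with probability $1-\delta$ and equal 1 otherwise. Then $\nu'$ has mean $\mu^*+\delta(1-\mu^*)$, and
$$\mathrm{KL}(\nu_a,\nu')\le d_a+\delta-\log(1-\delta)=d_a+O(\delta).$$

Write $\mathbb E'$ for expectation when $\nu_a$ is replaced by $\nu'$. In that instance, every other arm has gap at least $\delta(1-\mu^*)$, and the best mean stays bounded away from 1. The assumed bound and Lemma 1(2) give $T-\mathbb E'N_a(T)=O(\log^pT)$. They also give $\mathbb EN_a(T)=O(\log T)$.

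The change-of-measure inequality of Garivier et al. [2019] states that
$$\mathbb EN_a(T)\,\mathrm{KL}(\nu_a,\nu')\ge d_{kl}\Big(\frac{\mathbb EN_a(T)}T,\frac{\mathbb E'N_a(T)}T\Big).$$
The right side is at least
$$\Big(1-\frac{\mathbb EN_a(T)}T\Big)\log\frac T{T-\mathbb E'N_a(T)}-\log2\ \ge\ \log T-p\log\log T-O(1).$$
Dividing by $d_a+O(1/\log T)$ proves the claim. ∎

### B.6 Proof of Theorem 3

The time and memory arguments are unchanged, and so is the case $\mu^*=1$. Assume $\mu^*<1$. Fix $r\ge1$ and write $M=M_r=L_r/K$.

*Underestimation.* Let $y>0$, and let $N$ be a power of 2. Suppose that (7), for a fixed optimal arm, is below $\mu^*-y$ at some count $n\in(N/2,N]$. Then the average $\bar X_n$ of that arm satisfies
$$n(\mu^*-\bar X_n)\ge\sqrt{N\log_+(M/N)}+Ny/2.$$
By Hoeffding's maximal inequality, this has probability at most $(N/M)^2e^{-Ny^2/2}$. The sum over powers of 2 is at most $C(My^2)^{-2}$. So (9) holds with this additional term. Integrating over $y$, with probabilities capped at 1, gives
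$$\mathbb E(\mu^*-\ell_r)_+\le CM_r^{-1/2}\le C4^{-r}.\tag{14}$$

*The bound (6).* Apart from (9), Section A uses only that $U_a\in[0,1]$ is at most each term of (5). By (14), we still have $\mathbb EW\le C$, so Lemma 5 is unchanged. The sum in Lemma 6 increases by at most
$$\sum_rKM_r\min\{1,\,C(M_r\Delta_a^2)^{-2}\}\le CK/\Delta_a^2.$$
Section B.4 then gives (6) with this additional term.

*The worst case.* Let $y=(\mu^*-\ell_r)_+$. In epoch $r$, the recorded pulls of arms with $\Delta_a\le\max(2y,M^{-1/2})$ cost at most $L_r(2y+M^{-1/2})$. By (14), this has expectation at most $CK\sqrt M$.

Any other arm $a$ is selected only when (7) is at least $\mu_a+\Delta_a/2$. Its count $n$ then satisfies one of two conditions.

- The square root in (7) exceeds $\Delta_a/4$. This forces $n\le32(1+\log(M\Delta_a^2))/\Delta_a^2$.
- $\bar X_{a,n}\ge\mu_a+\Delta_a/4$. By Hoeffding's lemma, $\exp\big(\Delta_an(\bar X_{a,n}-\mu_a)-n\Delta_a^2/8\big)$ is a supermartingale. By Ville's inequality, the condition holds for some $n\ge k$ with probability at most $e^{-k\Delta_a^2/8}$. The largest such $n$ thus has expectation at most $8/\Delta_a^2$.

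The arm's pulls in the epoch are at most twice its count at its last selection. Since $\Delta_a>M^{-1/2}$, their expected cost is at most
$$\frac{C(1+\log(M\Delta_a^2))}{\Delta_a}\le C\sqrt M.$$

So the recorded pulls of epoch $r$ cost at most $C\sqrt{KL_r}$ in expectation. Every epoch $r\ge1$ that has a pull by round $T$ satisfies $L_r<16T$, and these epochs together cost at most $C\sqrt{KT}$. The opening and epoch 0 cost at most $K+Km$. No arm ever has more replays than recorded pulls, so the replays at most double the total. ∎
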